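\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}

\title{Finite Horizon Q-learning with Linear Features: Stability, Convergence,\\ Sharp Bounds and an Application to Episodic Exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vivek and Bhatnagar showed that finite horizon Q-learning is almost surely stable and convergent when the Q-values are stored in a table and all entries are updated together. We extend their theorem to arbitrary linear features, with one parameter vector per stage, and to arbitrary sampling of state-action pairs. The iterates are bounded on every sample path, without projection, regularization or any assumption on exploration. Under a noise condition that the tabular algorithm already needs, they converge to the optimal Q-values from every start if and only if these values are representable and the features of the pairs with infinite total step-size span the parameter space. The pairs may be sampled at arbitrarily unequal rates. For Q-values that are not representable, we give a convergence theorem and an error bound, and we show that the exponent in the bound is optimal.
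\end{abstract}

\section{Introduction}

In a finite horizon Markov decision process (MDP), a controller makes $N$ decisions, and the costs and transition probabilities may change from one stage to the next. When the model is unknown, the optimal Q-values $Q^*$ have to be learnt from observed transitions. Q-learning does this by moving each estimate towards a sampled Bellman target. Two questions arise for any such scheme: whether the iterates stay bounded, and whether they converge.

We first recall what is known for tables. The classical theorems \cite{watkins,tsitsiklis} allow the state-action pairs to be updated in any order, provided the step-sizes of each pair have an infinite sum and a finite sum of squares. Vivek and Bhatnagar \cite[Theorem 3]{source} treat the synchronous finite horizon algorithm with stage-dependent data. They obtain almost sure stability and convergence from the O.D.E.\ method of \cite{borkarMeyn}, and they leave function approximation as future work. Sample complexity bounds for the same tabular algorithm appear in \cite[Section 4.5]{monograph}. Recent work on stochastic approximation also weakens square summability \cite{nguyen} and gives almost sure rates \cite{liuRates}.

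Much less is known with linear function approximation. In the infinite horizon setting the iterates can diverge \cite{baird,tvr}. Convergence holds under a strong condition on the behaviour policy \cite{melo}, and boundedness holds for suitably tempered softmax policies \cite{meyn,liuBounded}. Limitations of the latter approach are shown in \cite{mehta}. For finite horizons, Zanette and Wainwright \cite{zanette} stabilize the algorithm by adding second order updates, target networks and replay. The work closest to ours is that of De Asis et al.\ \cite{deasis}. They observed that separate parameters for each horizon remove the feedback loop in bootstrapping, and they analysed essentially the update studied here. Their convergence theorem assumes a fixed behaviour policy and an additional inequality between the errors at successive horizons. They point out that the fixed policy is a limitation, and suggest that Lipschitz dependence on the parameter could be allowed.

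A fixed policy provides a fixed positive definite covariance matrix for the features. This is lost under greedy or vanishing exploration, where some pairs are sampled far less often than others. There is then no limiting O.D.E.\ with a unique stable equilibrium. The difficulty is present even without bootstrapping: for general regressors, stochastic gradient estimation can be inconsistent when the condition number of the data grows slightly faster than logarithmically (see the account of Chen and Guo's example in \cite{yao}). We show that on a finite MDP no condition on relative sampling rates is needed. Our contributions are the following.
\begin{itemize}
\item For all features and all sampling rules, the iterates are bounded on \emph{every} sample path once the steps are small enough not to overshoot (Theorem~\ref{main}(a)).
\item We give a necessary and sufficient condition for convergence to $Q^*$ (Theorem~\ref{main}(c)). Only $Q^*$ has to be representable; the feature space need not be closed under the Bellman operator. The noise assumption is one that the tabular algorithm itself needs, and it is weaker than square summability. Theorem 3 of \cite{source} is the case of indicator features and equal step-sizes.
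\item When $Q^*$ is not representable, we bound the limiting error (Theorem~\ref{main}(b)). We also prove convergence whenever the ratios of the sampling rates have limits, which may be $0$ or $\infty$ (Theorem~\ref{nonrep}).
\item With $d$ features per stage and angular separation $\delta$, our stability and error bounds grow as $\delta^{-(d-1)N}$. We show that this exponent is attained (Theorem~\ref{sharp}).
\end{itemize}
To our knowledge, these are the first convergence results for unmodified Q-learning updates with arbitrary linear features that ask no more of the sampling than the tabular theorems do.

Our approach starts from a result in convex geometry. Successive projections onto finitely many hyperplanes stay bounded in whatever order they are applied. This is due to Aharoni, Duchet and Wajnryb \cite{adw}. Meshulam \cite{meshulam} gave explicit bounds by induction on the dimension and stated a version for relaxed projections; see \cite{bauschke,reem} for recent extensions. Our Theorem~\ref{bounded} is a form of this result for moving hyperplanes, which we prove with a convex Lyapunov function. The underlying boundedness phenomenon belongs to these authors. The finite length bound in Lemma~\ref{length} is related to a theorem of G\"unt\"urk and Thao \cite{gunturk} for relaxation parameters bounded away from $0$ and $2$. Averaging the noise of each pair with its own step-sizes is a device from \cite{tsitsiklis}.

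Section~\ref{prelim} fixes the notation and Section~\ref{alg} describes the algorithm. Section~\ref{proofs} proves stability and convergence. Section~\ref{examples} shows by examples that the results are sharp, and Section~\ref{application} applies them to learning from episodes. Section~\ref{conclusions} concludes.

\section{Preliminaries}\label{prelim}

The state space $S$ and the feasible action sets $A(i)$ are finite. Let $X=\{(i,a): i\in S,\ a\in A(i)\}$. At stage $n\in\{0,\ldots,N-1\}$, the pair $x\in X$ leads to state $j$ with probability $p_n(x,j)$, at cost $g_n(x,j)$. The terminal cost is $g_N(i)$. We write $\|\cdot\|$ for the max norm and $|\cdot|$ for the Euclidean norm. For $q\in\R^X$, put
\[
(T_nq)(x)=\sum_j p_n(x,j)\Big(g_n(x,j)+\min_{a\in A(j)}q(j,a)\Big).
\]
By dynamic programming \cite[Proposition 1]{source}, the optimal Q-values are given by
\begin{equation}\label{DP}
Q^*_N(i,a)=g_N(i),\qquad Q^*_n=T_nQ^*_{n+1},\quad n=N-1,\ldots,0.
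\end{equation}

A \emph{feature map} is a map $\phi:X\to\R^d$, $d\ge1$, whose values span $\R^d$. Spanning is no restriction, since a component of the parameter orthogonal to all features is never updated or used. Feature vectors may be zero, repeated or linearly dependent. Let $\phi_{\min}$ and $\phi_{\max}$ be the smallest and largest norms of the nonzero ones. A \emph{flat} is a subspace spanned by a set of feature vectors; in particular $\{0\}$ is a flat. Define
\begin{equation}\label{constants}
\delta=\min\Big\{\frac{\dist(\phi(x),W)}{|\phi(x)|}: W\text{ a flat},\ \phi(x)\notin W\Big\},\qquad
G=\frac{d\,\delta^{1-d}}{\phi_{\min}},\qquad \kappa=\phi_{\max}G .
\end{equation}
Since $X$ is finite, $0<\delta\le1$.

Each stage $n<N$ has its own feature map $\phi_n:X\to\R^{d_n}$, with constants $\phi_{n,\max}$, $G_n$ and $\kappa_n$. The approximation error at stage $n$ is
\[
\epsilon_n=\min_{\theta\in\R^{d_n}}\ \max_{x\in X}\big|Q^*_n(x)-\ip{\phi_n(x)}{\theta}\big|.
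\]
We call $Q^*$ \emph{representable} if $\epsilon_n=0$ for every $n<N$.

\section{Finite Horizon Q-learning Algorithm with Linear Features}\label{alg}

At iteration $m$, each stage $n$ and pair $x$ is given a step-size $\alpha^m_n(x)\ge0$ and a successor state $\eta^m_n(x)\in S$. A pair that is not sampled has step-size zero. We refer to the whole sequence of step-sizes and successors as the \emph{data}. The data may be generated with knowledge of the current estimates.

\begin{algorithm}[htbp]
\caption{Finite Horizon Q-learning with Linear Features}\label{algorithm}
\begin{algorithmic}[1]
\State Choose any $\theta^0_n\in\R^{d_n}$, $n=0,\ldots,N-1$.
\For{$m=0,1,2,\ldots$}
\State $Q^m_n(x)=\ip{\phi_n(x)}{\theta^m_n}$ for $n<N$, and $Q^m_N(i,a)=g_N(i)$
\For{$n=0,\ldots,N-1$}
\State $Y^m_n(x)=g_n(x,\eta^m_n(x))+\min_{a\in A(\eta^m_n(x))}Q^m_{n+1}(\eta^m_n(x),a)$
\State $\theta^{m+1}_n=\theta^m_n+\sum_{x\in X}\alpha^m_n(x)\,\phi_n(x)\,\big(Y^m_n(x)-Q^m_n(x)\big)$
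\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

The algorithm of \cite{source} is obtained by taking the $\phi_n(x)$ to be the coordinate vectors of $\R^X$, setting $\alpha^m_n(x)=\alpha(m)$ for all $n$ and $x$, and drawing the successors independently.\footnote{The particular step-size printed in \cite{source}, $\lceil 10/(m+1)\rceil$, is eventually equal to $1$. We read Theorem 3 there as a statement about step-sizes that satisfy Assumption 3 of that paper, namely $\alpha(m)>0$, $\sum_m\alpha(m)=\infty$ and $\sum_m\alpha(m)^2<\infty$.}

\section{Proof of Stability and Convergence}\label{proofs}

We begin with a general deterministic recursion and prove two theorems about it. They play the part that the Borkar--Meyn theorems play in \cite{source}. We then show how noise can be absorbed into this recursion, state our assumptions on the data, and deduce the main result.

Fix a feature map $\phi$ and consider, for $m\ge m_0$,
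\begin{equation}\label{rec}
z^{m+1}=z^m+\sum_{x\in X}\alpha^m(x)\,\phi(x)\big(b^m(x)-\ip{\phi(x)}{z^m}\big).
\end{equation}
The targets $b^m\in\R^X$ are arbitrary, and the step-sizes satisfy
\begin{equation}\label{small}
0\le\alpha^m(x)\le1,\qquad \sum_x\alpha^m(x)|\phi(x)|^2\le1 .
\end{equation}

\begin{theorem}\label{bounded}
If $\|b^k\|\le\beta$ for $l\le k<m$, then $|z^m|^2\le|z^l|^2+G^2\beta^2$.
\end{theorem}

\begin{proof}
It suffices to treat $\beta>0$. After scaling $z$ and $b$, we may take $\beta=\phi_{\min}$. Put $r_0=0$, $r_1=1$ and $r_{k+1}=(r_k+1)/\delta$ for $k\ge1$. By induction $r_k\le k\delta^{1-k}$, so $r_k\le G\beta$ for $k\le d$. Define
\[
V(z)=\max_{W\text{ a flat}}\big\{\dist(z,W)^2+r_{\dim W}^2\big\}.
\]
This function is convex and continuous, and $|z|^2\le V(z)\le|z|^2+G^2\beta^2$. It is therefore enough to show that a step of \eqref{rec} does not increase $V$.

For $\phi(x)\neq0$, write $u=\phi(x)/|\phi(x)|$ and $b=b^m(x)/|\phi(x)|\in[-1,1]$. By \eqref{small}, $z^{m+1}$ is a convex combination of $z^m$ and of the points $z^m+(b-\ip{u}{z^m})u$, which have weights $\alpha^m(x)|\phi(x)|^2$. By convexity and continuity, we need only prove that $V(z')\le V(z)$ when
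\[
z'=z+\lambda(b-\ip{u}{z})u,\qquad 0<\lambda<1 .
\]
Solving for $z$ gives
\[
z=z'+tu,\qquad t=\frac{\lambda}{1-\lambda}\big(\ip{u}{z'}-b\big).
\]
Let $W$ attain the maximum in $V(z')$, let $k=\dim W$, and let $P$ be the orthogonal projection onto $W^\perp$. We claim that $|Pz|\ge|Pz'|$. This gives $V(z)\ge|Pz|^2+r_k^2\ge V(z')$, as required.

The claim is clear if $u\in W$. Otherwise let $s=|Pu|\ge\delta$ and $c=\sqrt{1-s^2}=|(I-P)u|$. Comparing $W$ with the flat $\{0\}$ gives $|Pz'|^2+r_k^2\ge|z'|^2$, that is, $|(I-P)z'|\le r_k$. Hence
\begin{equation}\label{inside}
\big|\ip{u}{(I-P)z'}-b\big|\le cr_k+1 .
\end{equation}
Next compare $W$ with the flat $W+\R u$, whose squared distance from $z'$ is $|Pz'|^2-\ip{u}{Pz'}^2/s^2$. We have $sr_{k+1}\ge r_k+1$, where for $k=0$ we use $s=1$. Therefore
\begin{equation}\label{outside}
\ip{u}{Pz'}^2\ge s^2(r_{k+1}^2-r_k^2)\ge(r_k+1)^2-s^2r_k^2=c^2r_k^2+2r_k+1\ge(cr_k+1)^2 .
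\end{equation}
Now $t$ is a positive multiple of $\ip{u}{Pz'}+\big(\ip{u}{(I-P)z'}-b\big)$. By \eqref{inside} and \eqref{outside}, $t\ip{u}{Pz'}\ge0$. Thus
\[
|Pz|^2=|Pz'|^2+2t\ip{u}{Pz'}+t^2s^2\ge|Pz'|^2. \qedhere
\]
\end{proof}

We next show that the recursion forgets its initial value. Call a finite interval $J$ of iterations a \emph{round} if the vectors $\phi(x)$ with $\sum_{m\in J}\alpha^m(x)\ge1$ span $\R^d$. There is no upper limit on the total step-size that a pair may receive in a round.

\begin{lemma}\label{length}
Let $y^m$, $m\ge l$, solve \eqref{rec} with zero targets. Then $|y^m|$ is nonincreasing and
\begin{equation}\label{pathlength}
\sum_{m\ge l}\sum_x\alpha^m(x)\,|\ip{\phi(x)}{y^m}|\le G|y^l| .
\end{equation}
Moreover, there is a constant $C$, depending only on $\phi$, such that $|y^m|\le(C/L)|y^l|$ whenever $[l,m)$ contains $L\ge1$ disjoint rounds.
\end{lemma}

\begin{proof}
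We have $y^{m+1}=\Lambda_my^m$, where $\Lambda_m=I-\sum_x\alpha^m(x)\phi(x)\phi(x)^T$ is symmetric with eigenvalues in $[0,1]$. So $|y^m|$ is nonincreasing. Let
\[
f^m=\sum_x\alpha^m(x)\phi(x)\operatorname{sign}\ip{\phi(x)}{y^m}.
\]
The part of the sum in \eqref{pathlength} with $m<M$ equals
\[
\sum_{m=l}^{M-1}\ip{f^m}{\Lambda_{m-1}\cdots\Lambda_ly^l}=\ip{z}{y^l},\qquad
z=\sum_{m=l}^{M-1}\Lambda_l\cdots\Lambda_{m-1}f^m .
\]
The vector $z$ is obtained from $0$ by applying the maps $v\mapsto\Lambda_mv+f^m$ in the reverse order $m=M-1,\ldots,l$. These are steps of \eqref{rec} with targets in $[-1,1]$. Theorem~\ref{bounded} holds for steps in any order, so $|z|\le G$. This proves \eqref{pathlength}.

Among $L$ disjoint rounds, there is one, say $[t,t')$, that contributes at most $\ell=G|y^l|/L$ to \eqref{pathlength}. During this round $y$ travels a distance of at most $\phi_{\max}\ell$. If $x$ has total step-size at least $1$ in the round, then $|\ip{\phi(x)}{y^k}|\le\ell$ for some $k\in[t,t')$. Hence $|\ip{\phi(x)}{y^{t'}}|\le(1+\phi_{\max}^2)\ell$. These vectors $\phi(x)$ span $\R^d$, and there are only finitely many spanning sets of features. So $|y^{t'}|\le C'\ell$ with $C'$ depending only on $\phi$. Since $|y^m|\le|y^{t'}|$, we may take $C=C'G$.
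\end{proof}

Call a positive nonincreasing sequence $(\rho_m)$ \emph{slow} if there are $t_0<t_1<\cdots$ such that each $[t_k,t_{k+1})$ is a round and $\rho_{t_{k+1}}/\rho_{t_k}\to1$. Let
\[
E=\Big\{x\in X:\sum_m\alpha^m(x)=\infty\Big\}.
\]
If $\phi(E)$ spans $\R^d$, then the constant sequence $1$ is slow.

\begin{theorem}\label{tracking}
If $(\rho_m)$ is slow, then every solution of \eqref{rec} satisfies
\[
\limsup_m\frac{|z^m|}{\rho_m}\le G\limsup_m\frac{\|b^m\|}{\rho_m}.
\]
\end{theorem}

\begin{proof}
We may assume that the right side is finite. Fix $\beta>\limsup_m\|b^m\|/\rho_m$ and an integer $L>2C$. Put $Z_k=\max_{t_k\le m<t_{k+1}}|z^m|/\rho_m$.

Let $k$ be large, let $t_k\le m<t_{k+1}$, and let $l=t_{k-L}$. By linearity, $z^m$ is the sum of the solution with zero targets started from $z^l$ at time $l$, and the solution with the given targets started from $0$ at time $l$. Lemma~\ref{length} and Theorem~\ref{bounded} give $|z^m|\le(C/L)|z^l|+G\beta\rho_l$. Hence
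\[
Z_k\le\frac{\rho_{t_{k-L}}}{\rho_{t_{k+1}}}\Big(\frac CL Z_{k-L}+G\beta\Big).
\]
The first factor tends to $1$ and $C/L<1/2$. So $(Z_k)$ is bounded and $\limsup_kZ_k\le G\beta/(1-C/L)$. Now let $L\to\infty$, and then decrease $\beta$.
\end{proof}

Sampled targets do not converge, so Theorem~\ref{tracking} cannot be applied to them directly. We first average their noise. For $x\in E$ and a real sequence $c=(c^m)$, let $F_x[c]$ be the sequence $w$ defined by
\begin{equation}\label{filter}
w^{m_0}=0,\qquad w^{m+1}=(1-\alpha^m(x))w^m+c^m .
\end{equation}
We call $c$ \emph{negligible at $x$} if $F_x[c]\to0$. Such sequences form a vector space. Since $\prod_{k=l}^{m}(1-\alpha^k(x))\to0$ for every $l\ge m_0$, the notion does not depend on the starting time or starting value in \eqref{filter}.

\begin{lemma}\label{negligible}
Let $x\in E$ and write $\alpha^m=\alpha^m(x)$.
\begin{enumerate}
\item If $\mu^m\ge0$, $(\mu^m-\alpha^m)$ is negligible at $x$, and $\beta^m\to0$, then $(\mu^m\beta^m)$ is negligible at $x$.
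\item If $\sum_mc^m$ converges, then $c$ is negligible at $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. The sequence $F_x[\alpha]$ takes values in $[0,1]$, so $F_x[\mu]=F_x[\mu-\alpha]+F_x[\alpha]$ is bounded. For $m>l$,
\[
|F_x[\mu\beta]^m|\le|F_x[\mu\beta]^l|\prod_{k=l}^{m-1}(1-\alpha^k)+F_x[\mu]^m\sup_{k\ge l}|\beta^k| .
\]
Let $m\to\infty$ and then $l\to\infty$.

2. Put $s^m=\sum_{k\ge m}c^k$ and $v=F_x[c]+s$. Then $v^{m+1}=(1-\alpha^m)v^m+\alpha^ms^m$. Since $s^m\to0$, part 1 with $\mu=\alpha$ gives $v^m\to0$.
\end{proof}

\begin{proposition}\label{absorb}
Let $\theta^m$ solve \eqref{rec} with bounded targets $Y^m$, and suppose that $\phi(E)$ spans $\R^d$. Suppose that for some $\bar\theta\in\R^d$ and all $m\ge m_0$,
\begin{equation}\label{split}
\sum_{x\in E}\alpha^m(x)\phi(x)\big(Y^m(x)-\ip{\phi(x)}{\bar\theta}\big)
=\sum_{x\in E}\phi(x)\big(\alpha^m(x)h^m(x)+c^m(x)\big),
\end{equation}
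where each sequence $c(x)$ is negligible at $x$. Then
\[
\limsup_m|\theta^m-\bar\theta|\le G\limsup_m\max_{x\in E}|h^m(x)| .
\]
If in addition $E=X$, $(\rho_m)$ is slow, and all $h^m(x)$ and $F_x[c(x)]^m$ are $O(\rho_m)$, then $|\theta^m-\bar\theta|=O(\rho_m)$.
\end{proposition}

\begin{proof}
By Theorem~\ref{bounded}, $(\theta^m)$ is bounded. So the contributions of the pairs outside $E$,
\[
o^m=\sum_{x\notin E}\alpha^m(x)\phi(x)\big(Y^m(x)-\ip{\phi(x)}{\theta^m}\big),
\]
are absolutely summable. Put $w(x)=F_x[c(x)]$ and
\[
s^m=\sum_{x\in E}w^m(x)\phi(x)-\sum_{k\ge m}o^k,\qquad z^m=\theta^m-\bar\theta-s^m .
\]
Then $s^m\to0$. By \eqref{filter} and \eqref{split},
\begin{align*}
s^{m+1}-s^m&=o^m+\sum_{x\in E}\phi(x)\big(c^m(x)-\alpha^m(x)w^m(x)\big),\\
\theta^{m+1}-\theta^m&=o^m+\sum_{x\in E}\phi(x)\big(c^m(x)+\alpha^m(x)h^m(x)-\alpha^m(x)\ip{\phi(x)}{z^m+s^m}\big).
\end{align*}
Subtracting, we see that $z^m$ solves \eqref{rec} with the step-sizes and targets outside $E$ set to zero, and with
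\[
b^m(x)=h^m(x)+w^m(x)-\ip{\phi(x)}{s^m},\qquad x\in E .
\]
The first assertion follows from Theorem~\ref{tracking} with $\rho_m=1$. Under the additional hypotheses $o^m=0$, so $s^m$ and $b^m$ are $O(\rho_m)$, and the same theorem gives the second assertion.
\end{proof}

We now return to Algorithm~\ref{algorithm}. A pair $x$ is \emph{persistent at stage $n$} if it belongs to
\[
E_n=\Big\{x\in X:\sum_m\alpha^m_n(x)=\infty\Big\}.
\]
We say that the data are \emph{spanning} if $\phi_n(E_n)$ spans $\R^{d_n}$ for every $n<N$. This holds in particular when all pairs are persistent. Both of the following assumptions concern a single realization of the data.

\begin{assumption}\label{A1}
There is an $m_0$ such that, at every stage, the step-sizes and features satisfy \eqref{small} for all $m\ge m_0$.
\end{assumption}

\begin{assumption}\label{A2}
For all $n<N$, $x\in E_n$ and $j\in S$, the sequence defined by $\Delta^{m_0}_n(x,j)=0$ and
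\[
\Delta^{m+1}_n(x,j)=(1-\alpha^m_n(x))\Delta^m_n(x,j)+\alpha^m_n(x)\big(\one\{\eta^m_n(x)=j\}-p_n(x,j)\big)
\]
tends to zero.
\end{assumption}

Assumption~\ref{A1} holds for all vanishing step-sizes and for small constant ones. Assumption~\ref{A2} says that the running frequency of the successor $j$, computed with the step-sizes of $x$, tends to $p_n(x,j)$. The tabular algorithm cannot do without it. Indeed, take $g_n(x,j)=1$, all other costs zero, and zero initial values. Then the tabular iterate $Q^m_n(x)$ is this running frequency, and $Q^*_n(x)=p_n(x,j)$.

The usual probabilistic conditions imply both assumptions.

\begin{proposition}\label{martingale}
Suppose that for each $(n,x)$ there is a filtration $(\mathcal F_m)$ such that $\alpha^m_n(x)$ is $\mathcal F_m$-measurable, $\eta^m_n(x)$ is $\mathcal F_{m+1}$-measurable, and
\[
P(\eta^m_n(x)=j\mid\mathcal F_m)=p_n(x,j)\quad\text{on }\{\alpha^m_n(x)>0\}.
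\]
If $\sum_m\alpha^m_n(x)^2<\infty$ almost surely for all $(n,x)$, then Assumptions~\ref{A1} and~\ref{A2} hold almost surely.
\end{proposition}

\begin{proof}
The step-sizes tend to zero, which gives Assumption~\ref{A1}. Consider the series
\begin{equation}\label{series}
\sum_m\alpha^m_n(x)\big(\one\{\eta^m_n(x)=j\}-p_n(x,j)\big).
\end{equation}
Multiply its $m$th term by the $\mathcal F_m$-measurable indicator of $\{\sum_{k\le m}\alpha^k_n(x)^2\le K\}$. The partial sums then form a martingale bounded in $L^2$, which converges almost surely. On almost every path, all these indicators equal $1$ for some integer $K$. So \eqref{series} converges almost surely, and Lemma~\ref{negligible} gives Assumption~\ref{A2}.
\end{proof}

We record a decomposition of the targets. For any fixed $q\in\R^X$,
\begin{equation}\label{targets}
Y^m_n(x)=(T_nq)(x)+M^m(x)+R^m(x),\qquad |R^m(x)|\le\|Q^m_{n+1}-q\|,
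\end{equation}
where
\[
M^m(x)=\sum_j\big(\one\{\eta^m_n(x)=j\}-p_n(x,j)\big)\Big(g_n(x,j)+\min_{a\in A(j)}q(j,a)\Big).
\]
Here $R^m(x)$ is the difference between the minima of $Q^m_{n+1}$ and of $q$ at the state $\eta^m_n(x)$, which explains its bound. For $x\in E_n$, the sequence $F_x[\alpha_n(x)M(x)]$ is a linear combination of the sequences $\Delta_n(x,j)$, with coefficients that do not depend on $m$. Thus $(\alpha^m_n(x)M^m(x))$ is negligible at $x$ under Assumption~\ref{A2}.

We can now prove the main result.

\begin{theorem}\label{main}
Consider Algorithm~\ref{algorithm} with arbitrary feature maps, on any data that satisfy Assumption~\ref{A1}.
\begin{enumerate}
\item[(a)] The parameters are bounded. The numbers $K_n=\sup_{m\ge m_0}\|Q^m_n\|$ satisfy $K_N=\|g_N\|$ and
\[
K_n\le\phi_{n,\max}|\theta^{m_0}_n|+\kappa_n\big(\|g_n\|+K_{n+1}\big),\qquad n<N .
\]
\end{enumerate}
Suppose that Assumption~\ref{A2} holds as well.
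\begin{enumerate}
\item[(b)] If the data are spanning, then for every $n<N$,
\[
\limsup_m\|Q^m_n-Q^*_n\|\le\sum_{k=n}^{N-1}\Big(\prod_{l=n}^{k-1}\kappa_l\Big)(1+\kappa_k)\,\epsilon_k .
\]
\item[(c)] With the data held fixed, $Q^m\to Q^*$ for every starting iteration and every starting parameter if and only if $Q^*$ is representable and the data are spanning.
\item[(d)] Suppose that $Q^*$ is representable and all pairs are persistent at all stages. If $(\rho_m)$ is slow at every stage and all $\Delta^m_n(x,j)$ are $O(\rho_m)$, then $\|Q^m-Q^*\|=O(\rho_m)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We use backward induction on $n$. The sequence $\theta^m_n$ solves \eqref{rec} with targets $Y^m_n$, and $\|Y^m_n\|\le\|g_n\|+K_{n+1}$ for $m\ge m_0$. Theorem~\ref{bounded} gives
\[
|\theta^m_n|\le|\theta^{m_0}_n|+G_n(\|g_n\|+K_{n+1}).
\]
Multiplying by $\phi_{n,\max}$ gives the bound on $K_n$.

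(b) Let $D_n=\limsup_m\|Q^m_n-Q^*_n\|$, so that $D_N=0$. Let $\bar\theta$ attain the minimum that defines $\epsilon_n$. Use \eqref{targets} with $q=Q^*_{n+1}$, for which $T_nq=Q^*_n$. Then \eqref{split} holds at stage $n$ with
\[
h^m(x)=R^m(x)+Q^*_n(x)-\ip{\phi_n(x)}{\bar\theta},\qquad c^m(x)=\alpha^m_n(x)M^m(x).
\]
The targets are bounded by (a). Proposition~\ref{absorb} gives $\limsup_m|\theta^m_n-\bar\theta|\le G_n(D_{n+1}+\epsilon_n)$. Hence
\[
D_n\le\epsilon_n+\kappa_n(D_{n+1}+\epsilon_n),
\]
and (b) follows by iteration.

(c) Sufficiency follows from (b). For a run started at iteration $l$, replace $m_0$ by $\max(m_0,l)$; this affects neither the assumptions nor the sets $E_n$.

Conversely, if $Q^m\to Q^*$, then $Q^*$ is representable, because the representable functions form a closed subspace. Suppose that $\phi_n(E_n)$ does not span $\R^{d_n}$ for some $n$. Choose a unit vector $v$ orthogonal to $\phi_n(E_n)$, and choose $l\ge m_0$ with
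\[
\sum_{m\ge l}\sum_{x\notin E_n}\alpha^m_n(x)|\phi_n(x)|^2\le\tfrac12 .
\]
Start two runs at iteration $l$ whose parameters differ by $v$ at stage $n$ and agree at all other stages. The runs agree at all stages after $n$, so they have the same targets at stage $n$. Their difference $y^m$ at stage $n$ therefore solves \eqref{rec} with zero targets, and $|y^m|\le1$. It follows that
\[
|\ip{v}{y^{m+1}-y^m}|\le\sum_{x\notin E_n}\alpha^m_n(x)|\phi_n(x)|^2 ,
\]
so $\ip{v}{y^m}\ge1/2$ for all $m\ge l$. Since $\phi_n(X)$ spans $\R^{d_n}$, the two runs cannot both converge to $Q^*$.

(d) Use the same $h$ and $c$ as in (b). If $\|Q^m_{n+1}-Q^*_{n+1}\|=O(\rho_m)$, then $h^m(x)=R^m(x)=O(\rho_m)$. Also $F_x[c(x)]^m=O(\rho_m)$, by the hypothesis on $\Delta$. The second part of Proposition~\ref{absorb} gives $\|Q^m_n-Q^*_n\|=O(\rho_m)$, and backward induction completes the proof.
\end{proof}

In the setting of \cite{source}, $Q^*$ is representable, all pairs are persistent, and Proposition~\ref{martingale} applies. So parts (a) and (c) contain Theorem 3 of that paper.

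To illustrate (d), take independent synchronous samples and $\alpha(m)=(m+1)^{-\omega}$ with any $0<\omega<1$. Then $\Delta^m_n(x,j)$ is a weighted sum of independent centred variables bounded by $1$. The sum $\sigma_m^2$ of the squared weights satisfies $\sigma^2_{m+1}\le(1-\alpha(m))\sigma_m^2+\alpha(m)^2$. Since $\alpha(m)-\alpha(m+1)=o(\alpha(m)^2)$, induction gives $\sigma_m^2=O(\alpha(m))$. By Hoeffding's inequality and the Borel--Cantelli lemma, $\Delta^m_n(x,j)=O(\rho_m)$ almost surely, where $\rho_m=m^{-\omega/2}\sqrt{\log m}$ for large $m$. This sequence is slow, because a round starting at $t$ needs only $O(t^\omega)$ iterations. Hence $\|Q^m-Q^*\|=O(m^{-\omega/2}\sqrt{\log m})$ almost surely, for all features that represent $Q^*$.

We turn to convergence when $Q^*$ is not representable. The limit is built from weighted least squares fits whose weights may be of different orders of magnitude, as in the layered least squares of Vavasis and Ye \cite{vavasis}. The next lemma combines a classical formula for least squares solutions (see \cite{bental}) with the optimality of greedy bases \cite{gale}.

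\begin{lemma}\label{LS}
Let $E\subseteq X$ be such that $\phi(E)$ spans $\R^d$. Let $\mu^m(x)>0$ for $x\in E$, and suppose that every ratio $\mu^m(x)/\mu^m(x')$ has a limit in $[0,\infty]$. Let $H^mq$ be the minimizer over $\theta$ of $\sum_{x\in E}\mu^m(x)(q(x)-\ip{\phi(x)}{\theta})^2$. Then the linear maps $H^m$ converge.
\end{lemma}

\begin{proof}
Call $B\subseteq E$ a basis if the matrix $\Phi_B$ with rows $\phi(x)^T$, $x\in B$, is square and invertible. Apply Cramer's rule to the normal equations and expand both determinants by the Cauchy--Binet formula. This gives
\begin{equation}\label{jacobi}
H^mq=\frac{\sum_B(\det\Phi_B)^2\,\mu^m(B)\,\Phi_B^{-1}q_B}{\sum_B(\det\Phi_B)^2\,\mu^m(B)},\qquad \mu^m(B)=\prod_{x\in B}\mu^m(x),
\end{equation}
where the sums run over bases and $q_B$ is the restriction of $q$ to $B$.

Order $E$ so that $\lim_m\mu^m(x')/\mu^m(x)<\infty$ whenever $x$ precedes $x'$. This is possible because that relation is total and transitive. Form a basis $B^*$ by scanning $E$ in this order and keeping each element that increases the rank. The first $k$ elements of any basis $B$ have rank $k$, so the $k$th element of $B^*$ comes no later than the $k$th element of $B$. Hence $\mu^m(B)/\mu^m(B^*)$ has a finite limit. Divide the numerator and denominator of \eqref{jacobi} by $\mu^m(B^*)$. Both then converge, and the denominator is at least $(\det\Phi_{B^*})^2>0$.
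\end{proof}

\begin{theorem}\label{nonrep}
Let the data be spanning and satisfy Assumptions~\ref{A1} and~\ref{A2}. Suppose that for each $n<N$ there are weights $\mu^m_n(x)>0$, $x\in E_n$, such that
\begin{enumerate}
\item $(\alpha^m_n(x)-\mu^m_n(x))$ is negligible at $x$, for every $x\in E_n$;
\item $\mu^m_n(x)/\mu^m_n(x')$ has a limit in $[0,\infty]$, for all $x,x'\in E_n$.
\end{enumerate}
Let $H_n$ be the limit of the corresponding least squares maps $H^m_n$. Then, from every initial value, $\theta^m_n\to\bar\theta_n$ for all $n<N$, where
\[
\bar Q_N=Q^*_N,\qquad\bar\theta_n=H_nT_n\bar Q_{n+1},\qquad\bar Q_n(x)=\ip{\phi_n(x)}{\bar\theta_n}.
\]
\end{theorem}

\begin{proof}
Assume inductively that $Q^m_{n+1}\to\bar Q_{n+1}$. Put
\[
\zeta=T_n\bar Q_{n+1}-\bar Q_n,\qquad \beta^m(x)=\ip{\phi_n(x)}{(H^m_n-H_n)T_n\bar Q_{n+1}} .
\]
By Lemma~\ref{LS}, $\beta^m(x)\to0$. The normal equations for $H^m_nT_n\bar Q_{n+1}$ say that
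\[
\sum_{x\in E_n}\mu^m_n(x)\phi_n(x)\zeta(x)=\sum_{x\in E_n}\mu^m_n(x)\phi_n(x)\beta^m(x).
\]
Combine this with \eqref{targets} for $q=\bar Q_{n+1}$. We find that \eqref{split} holds with $\bar\theta=\bar\theta_n$, with $h^m(x)=R^m(x)\to0$, and with
\[
c^m(x)=\alpha^m_n(x)M^m(x)+\big(\alpha^m_n(x)-\mu^m_n(x)\big)\zeta(x)+\mu^m_n(x)\beta^m(x).
\]
The three terms are negligible at $x$ by Assumption~\ref{A2}, condition 1 and Lemma~\ref{negligible}, respectively. Proposition~\ref{absorb} gives $\theta^m_n\to\bar\theta_n$.
\end{proof}

For synchronous updates we may take $\mu^m_n(x)=\alpha(m)$. The sampling scheme of \cite{source} therefore gives almost sure convergence for every choice of features.

\section{Examples and Sharpness Results}\label{examples}

Throughout this section, $\alpha(m)\in(0,1/2]$ is any deterministic sequence with $\sum_m\alpha(m)=\infty$ and $\sum_m\alpha(m)^2<\infty$. A \emph{schedule} selects one stage and one pair at each iteration $m$ and gives it the step-size $\alpha(m)$.

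Suppose that all stages use the same feature map, with $\phi_{\max}/\phi_{\min}\le\sqrt2$, so that $\kappa\le\sqrt2\,d\,\delta^{1-d}$. For fixed $d$ and $N$, the bounds at stage $0$ in Theorem~\ref{main}(a) and (b) are of order $\delta^{-(d-1)N}$ as $\delta\to0$. The next theorem shows that neither exponent can be lowered.

\begin{theorem}\label{sharp}
Let $d\ge2$, $N\ge1$ and $0<\tau\le1/2$. There exist
\begin{itemize}
\item a deterministic MDP with $2d$ states, zero running costs and $\|g_N\|=1$,
\item a feature map in $\R^d$, used at all stages, with $\phi_{\min}=1$, $\phi_{\max}=\sqrt2$, $\tau/(3\sqrt d)\le\delta\le\tau$ and all $\epsilon_n\le1$,
\item a deterministic schedule under which all pairs are persistent at all stages,
\end{itemize}
such that the algorithm started from zero satisfies
\[
1+\limsup_m\|Q^m_0-Q^*_0\|\ \ge\ \limsup_m\|Q^m_0\|\ \ge\ \big(6\sqrt d\,\delta\big)^{-(d-1)N}.
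\]
\end{theorem}

\begin{proof}
There is one action. We identify the states with their feature vectors, which are
\[
0,\qquad e_1,\qquad u_k=e_1+\tau e_k,\qquad v_k=e_1+e_k\qquad(2\le k\le d),
\]
where $e_1,\ldots,e_d$ are the coordinate vectors. The state $e_1$ leads to itself, and all other states lead to $0$. The terminal cost is $1$ at $e_1$ and $0$ elsewhere. Then every $Q^*_n$ is the indicator of $e_1$, so $\|Q^*_n\|=1$ and $\epsilon_n\le1$.

We first estimate $\delta$. The distance from $u_2$ to $\R e_1$ is $\tau$, so $\delta\le\tau$. A flat that misses a given feature can be enlarged to a flat of dimension $d-1$ that still misses it. For the lower bound it is thus enough to consider flats $W$ of dimension $d-1$. If $e_1\in W$, then $W=e_k^\perp$ for some $k\ge2$, and the features outside $W$ are at distance at least $\tau$ from it. If $e_1\notin W$, then $W$ contains exactly one of $u_k,v_k$ for each $k$, say $e_1+s_ke_k$. The vector $e_1-\sum_{k\ge2}e_k/s_k$ is normal to $W$ and has length at most $\sqrt d/\tau$. Its inner product with a feature outside $W$ is $1$, $1-\tau$ or $1-1/\tau$, and so is at least $1/2$ in absolute value. Dividing by $\phi_{\max}$, we obtain $\delta\ge\tau/(2\sqrt{2d})\ge\tau/(3\sqrt d)$.

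Now suppose that only stage $n$ is updated for a while, and put $\beta=Q_{n+1}(e_1)$. The target $Y(f)$ equals $\beta$ for $f=e_1$ and $0$ for every other state. For $f\ne0$, let $P_f$ be the orthogonal projection onto the hyperplane $\{\theta:\ip{f}{\theta}=Y(f)\}$. Let $\mathcal R_k(\theta)$ be the closure of the orbit of $\theta$ under finite compositions of $P_{e_1}$ and of $P_{u_l},P_{v_l}$ with $2\le l\le k$. This set is compact by Theorem~\ref{bounded}, and it is invariant under these projections. Its points agree with $\theta$ in all coordinates after the $k$th.

Let $\gamma=(1+\tau)/(2\tau)$. We claim that, for every $\theta$, the set $\mathcal R_k(\theta)$ contains a point with first coordinate $\beta_k=\gamma^{k-1}\beta$. For $k=1$, apply $P_{e_1}$. Assume the claim for some $k<d$, and take a point of $\mathcal R_{k+1}(\theta)$ whose $(k+1)$th coordinate is $t$. By the induction hypothesis, we can make its first coordinate $\beta_k$ without changing $t$ or leaving $\mathcal R_{k+1}(\theta)$. Applying $P_{u_{k+1}}$ then replaces $t$ by
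\[
\frac{t-\tau\beta_k}{1+\tau^2}.
\]
This map of $t$ is a contraction with fixed point $-\beta_k/\tau$. By repetition and compactness, $\mathcal R_{k+1}(\theta)$ contains a point whose $(k+1)$th coordinate is $-\beta_k/\tau$. Make its first coordinate $\beta_k$ once more and apply $P_{v_{k+1}}$. The first coordinate becomes $(\beta_k+\beta_k/\tau)/2=\beta_{k+1}$, which proves the claim.

Since $\sum_m\alpha(m)=\infty$, repeated updates of one state $f\neq0$, started at any iteration from any $\theta$, converge to $P_f\theta$. So the algorithm can approximate any finite composition of the projections. By the claim with $k=d$, finitely many updates of stage $n$ bring $Q_n(e_1)$ as close as we like to $\gamma^{d-1}Q_{n+1}(e_1)$. Doing this for $n=N-1,\ldots,0$ in turn brings $Q_0(e_1)$ as close as we like to $\gamma^{(d-1)N}$.

After this, give every stage and state a total step-size of at least $1$, and repeat the whole procedure with tolerances that tend to zero. All pairs are persistent under the resulting schedule, and $\limsup_mQ^m_0(e_1)\ge\gamma^{(d-1)N}$. Finally, $\gamma\ge1/(2\tau)\ge1/(6\sqrt d\,\delta)$.
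\end{proof}

The large exponent comes from the freedom in the sampling. Each column of $\Phi_B^{-1}$ in \eqref{jacobi} has length at most $1/(\delta\phi_{\min})$. So in the same example, every limit covered by Theorem~\ref{nonrep} satisfies $\|\bar Q_0\|\le(\sqrt2\,d/\delta)^N$.

The next result shows that Theorem~\ref{nonrep} needs some condition on the sampling.

\begin{proposition}
Suppose that all feature vectors are nonzero and that $Q^*$ is not representable. There is a deterministic schedule, with all pairs persistent at all stages, under which $Q^m$ almost surely fails to converge when the successors are sampled independently.
\end{proposition}

\begin{proof}
Cut time into consecutive blocks with total step-size between $1$ and $2$, and assign the blocks cyclically to the indices $(n,x)$. Almost surely, all the series \eqref{series} converge. Suppose that $Q^m\to\bar Q$ on such a path. By \eqref{targets} with $q=\bar Q_{n+1}$, the change in $Q^m_n(x)$ over a late block $J$ assigned to $(n,x)$ is
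\[
|\phi_n(x)|^2\Big(\sum_{m\in J}\alpha(m)\Big)\big((T_n\bar Q_{n+1})(x)-\bar Q_n(x)\big)+o(1).
\]
This change tends to zero, so $\bar Q$ solves \eqref{DP}. Then $Q^*=\bar Q$ is representable, a contradiction.
\end{proof}

Two structural hypotheses remain: separate parameters for the stages, and finiteness of $X$. Stability can fail without either one. In both examples below there is one action, $N=2$, and all costs are zero, so $Q^*=0$ is representable.
\begin{itemize}
\item \emph{Shared parameters.} This is a version of an example in \cite{tvr}. Take one state and a common scalar parameter, with $Q_0=\theta$ and $Q_1=2\theta$. Use the step-size $5\alpha(m)$ at stage $0$ and $\alpha(m)$ at stage $1$, and add the two updates. Then $\theta^{m+1}=(1+\alpha(m))\theta^m$, which diverges unless $\theta^0=0$.
\item \emph{Infinitely many states.} Take $S=\{1,2,\ldots\}$, $\phi_0(i)=1/i$, $\phi_1(i)=1$ and $\theta^0_1=1$. Then $\theta^m_1>0$ for all $m$. Repeated updates of state $i$ at stage $0$ drive $\theta_0$ towards $i\theta_1$, which is as large as we like for large $i$. Alternating such phases with phases that make all pairs persistent gives unbounded iterates.
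\end{itemize}

\section{Application to Episodic Exploration}\label{application}

Suppose now that iteration $m$ is one episode of the MDP, with the initial state drawn from a fixed distribution. At each stage, only the visited pair receives a nonzero step-size, and its successor is the observed next state. A pair is \emph{reachable at stage $n$} if some policy visits it at that stage with positive probability.

\begin{corollary}
\begin{enumerate}
\item Let the actions be chosen by any rule based on the past, and use the step-size $1/k$ at the $k$th visit to $(n,x)$. Then the iterates are bounded on every sample path. If $Q^*$ is representable, then $Q^m\to Q^*$ almost surely on the event that, at each stage $n$, the features of the pairs visited infinitely often span $\R^{d_n}$.
\item In episode $m$, let each action be uniformly random with probability $\xi_m\in(0,1]$, and let it follow a fixed policy otherwise. Give the visited pairs the step-size $\alpha(m)>0$. Suppose that these two sequences are deterministic, that $\xi_m$ converges (possibly to zero), and that
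\[
\sum_m\alpha(m)^2<\infty,\qquad\sum_m\alpha(m)\,\xi_m^N=\infty .
\]
If the features of the reachable pairs span $\R^{d_n}$ at each stage $n$, then the parameters converge almost surely, whether or not $Q^*$ is representable.
\end{enumerate}
\end{corollary}

\begin{proof}
For a given stage $n$, let $\mathcal F_m$ record everything up to and including the stage $n$ action of episode $m$. With this filtration, Proposition~\ref{martingale} applies in both cases.

1. The step-sizes tend to zero on every path, so Theorem~\ref{main}(a) applies on every path. A pair is persistent exactly when it is visited infinitely often. Theorem~\ref{main}(c) now gives convergence.

2. Let $x$ be reachable at stage $n$. The probability of visiting it at that stage in episode $m$ is $f_{n,x}(\xi_m)$, where $f_{n,x}$ is a polynomial. Following one path to $x$ by random actions shows that $f_{n,x}(\xi)\ge c\,\xi^N$ on $(0,1]$, for some $c>0$. Put $\mu^m_n(x)=\alpha(m)f_{n,x}(\xi_m)$. The variables $\alpha^m_n(x)-\mu^m_n(x)$ are independent over $m$, centred, and bounded by $\alpha(m)$, so their sum converges almost surely. Since $\sum_m\mu^m_n(x)=\infty$, the set $E_n$ is almost surely the set of reachable pairs, and the data are spanning. Condition 1 of Theorem~\ref{nonrep} follows from Lemma~\ref{negligible}. Condition 2 holds because a ratio of polynomials that are positive on $(0,1]$ has a limit in $[0,\infty]$ at every point of $[0,1]$.
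\end{proof}

The first part covers greedy, $\varepsilon$-greedy, softmax and optimistic exploration. The behaviour policy need not depend continuously on the parameter, and it need not converge. The visit counts of different pairs may grow at arbitrarily different rates.

\section{Conclusions and Future Work}\label{conclusions}

On a finite MDP, finite horizon Q-learning with separate linear parameters for each stage is stable under every sampling rule, provided the steps do not overshoot. Under the noise condition of the tabular algorithm, it converges to $Q^*$ from every start exactly when $Q^*$ is representable and the persistent features span. In the worst case, approximation errors are amplified by a factor of order $\delta^{-(d-1)N}$. It would be useful to find broad classes of adaptive exploration rules for which this factor is much smaller. Nonlinear approximation is not covered here, since our Lyapunov function relies on the update directions coming from a fixed finite set.

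\end{document}
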